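\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\F{{\mathbb F}}
\def\E{{\mathbb E}}
\def\eps{\varepsilon}
\def\Ot{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Tree}{Tree}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The optimal quantum speed-up for semidefinite relaxations\\
of polynomial optimization over the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
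We determine the exponent of the quantum speed-up for Lasserre's hierarchy over the simplex. Let $f$ be a polynomial of degree at most $2k$ in $n$ variables with coefficients in $[-1,1]$. Let $f^\star$ be its minimum on $\{x\ge0:\sum_jx_j\le1\}$, and let $\hat\lambda_k$ be the value of the order-$k$ relaxation with nonnegative moments. For fixed $k$, we give a quantum algorithm that finds $\hat\lambda_k$ to additive error $\eps$, together with a sum-of-squares certificate, in time
\[
\Ot\big(n^{3k/2}\eps^{-8}+n^k\eps^{-9.5}\big).
\]
It uses QRAM, but needs no exactness assumption, no trace bound and no rescaling of $f$. The exponent $3k/2$ is optimal: for every $\delta>0$ there is a constant $\eps>0$ at which $\Omega(n^{3k/2-\delta})$ quantum queries to the coefficients are necessary, even if $\hat\lambda_k=f^\star$ is promised. The classical complexity is $\widetilde\Theta(n^{2k})$, so the worst-case speed-up is the power $4/3$.

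The $O(n^k)$ algorithm of Stilck Fran\c{c}a and Mai applies after a rescaling of $f$ that depends on $n$, and our lower bound shows that such a rescaling cannot be avoided. Our algorithm extends to strictly feasible polynomial constraints, and to exact relaxations with a minimizer in the $\ell_1$-ball.
\end{abstract}

\noindent\textbf{Keywords:} polynomial optimization, Lasserre's hierarchy, sum of squares, semidefinite programming, quantum algorithm, quantum query complexity, portfolio optimization

\tableofcontents

\section{Introduction}

Lasserre's hierarchy bounds the minimum of a polynomial from below by a sequence of semidefinite programs (SDPs) \cite{las,par}. In $n$ variables, the program of order $k$ has about $n^{2k}$ moments, and this size is the main obstacle to using it. The cost of quantum SDP solvers \cite{bs,vag} grows only as the square root of the size. It also grows as a high power of the trace of a solution, however, and in applications this factor often cancels the gain.

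Stilck Fran\c{c}a and Mai \cite{fm} examined this trade-off for polynomial optimization problems (POPs). They showed that the moments have bounded $\ell_1$-norm when the feasible set lies in a simplex, or when the relaxation is exact and a minimizer has small $\ell_1$-norm. After scaling the objective down until the Gram matrices have trace at most one, they obtain quantum time $O(n^k)$ at fixed accuracy, against $O(n^{3k})$ for the classical version of their method. They propose the simplex as a natural setting for super-quadratic speed-ups. In general the scale factor must grow with $n$, so their error guarantee concerns a much smaller polynomial than the given one. This leaves open whether there is any speed-up at the scale on which the problem is posed, and how large it can be.

We answer both questions. For polynomials with bounded coefficients on the simplex, the classical exponent is $2k$ and the quantum exponent is $3k/2$. The algorithm rests on the fact that the Gram matrices have bounded \emph{entries}, even when their trace is large. The lower bound is the harder part. A constant-accuracy estimate of one number must be shown to cost almost as much as $n^k$ separate searches, each among $n^k$ coefficients. We achieve this with a shallow monotone circuit whose quantum query complexity is nearly linear in its size, and which the relaxation evaluates with a constant gap.

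Section~\ref{sec:background} sets up the problem, summarizes the results and discusses earlier work. Section~\ref{sec:pre} collects the tools and gives a solver for SDPs with bounded diagonal. Section~\ref{sec:main} contains the upper and lower bounds and two applications. Section~\ref{sec:conclusion} lists what remains open. Two longer proofs are in Appendix~\ref{app:proofs}.

\section{Background and Summary of results}\label{sec:background}

\subsection{Semidefinite programming}

Consider a sparse, normalized SDP with $M$ constraints and a matrix variable of size $N$. Suppose that it has a primal solution of trace $R$ and a dual solution of bounded $\ell_1$-norm. The solver of van Apeldoorn and Gily\'en \cite{vag} reaches accuracy $\eps$ in time
\begin{equation}\label{eq:vag}
\Ot\big(\sqrt M(R/\eps)^4+\sqrt N(R/\eps)^5\big).
\end{equation}
We work instead on the set
\[
\mathcal E_N=\{X\in\mathbb S^N: X\succeq0,\ X_{aa}\le1\text{ for all }a\},
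\]
where the trace can be as large as $N$. Our programs have the form
\begin{equation}\label{eq:sdp}
\phi^\star=\max_{X\in\mathcal E_N}\ \min_{1\le j\le M}\phi_j(X),\qquad
\phi_j(X)=b_j-\tr(A_jX),\qquad |b_j|+\|A_j\|_{1,1}\le1.
\end{equation}
Here $\mathbb S^N$ is the space of symmetric matrices, $A_j\in\mathbb S^N$, and $\|A\|_{1,1}=\sum_{a,b}|A_{ab}|$. Note that $|\phi_j|\le1$ on $\mathcal E_N$.

\subsection{Polynomial optimization}

Fix $k\ge1$. Let $f,g_1,\dots,g_m$ belong to the space $\R[x]_{2k}$ of polynomials of degree at most $2k$ in $x=(x_1,\dots,x_n)$. Put $g_0=1$ and $d_i=\lceil\deg(g_i)/2\rceil$. The POP is
\[
f^\star=\inf_{x\in S(g)}f(x),\qquad S(g)=\{x\in\R^n:g_i(x)\ge0,\ i=1,\dots,m\}.
\]
Let $v_j$ be the vector of monomials of degree at most $j$. Write $p\le_c p'$ if every coefficient of $p'-p$ is nonnegative. Define the cones
\[
Q_k(g)=\Big\{\sum_{i=0}^m g_i\,v_{k-d_i}^\top G_iv_{k-d_i}:G_i\succeq0\Big\},\qquad
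\hat Q_k(g)=Q_k(g)+\{p\in\R[x]_{2k}:0\le_c p\}.
\]
The $G_i$ are called Gram matrices. The two relaxations of order $k$ are
\[
\lambda_k=\sup\{\lambda:f-\lambda\in Q_k(g)\},\qquad
\hat\lambda_k=\sup\{\lambda:f-\lambda\in\hat Q_k(g)\}.
\]
The first is the usual sum-of-squares relaxation. The second is the one used over the simplex in \cite[Section 4.3]{fm}; its dual is the moment relaxation with nonnegative moments. If $S(g)\subset\R^n_+$, then $\lambda_k\le\hat\lambda_k\le f^\star$.

Throughout, we write
\[
t=x_1+\dots+x_n,\qquad \Delta=\{x\in\R^n_+:t\le1\},\qquad
g^\Delta=\big(x_1,\dots,x_n,\ 1-t,\ \tfrac12(1-t^2)\big).
\]
Up to scaling, $g^\Delta$ is the description of the simplex in \cite{fm}. Their radius $1/2$ changes the coefficients by a factor of at most $4^k$. The two size parameters of the relaxations are
\begin{equation}\label{eq:sizes}
M=\binom{n+2k}{n},\qquad N=\sum_{i=0}^m\binom{n+k-d_i}{n}.
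\end{equation}
For $g=g^\Delta$ we have $M=\Theta(n^{2k})$ and $N=\Theta(n^k)$.

\subsection{Input model}

A query specifies a monomial $x^\gamma$ by a list of at most $2k$ variables. It returns the coefficient $f_\gamma$ and the pairs $(i,g_{i,\gamma})$ with $g_{i,\gamma}\ne0$. For \eqref{eq:sdp}, a query $j$ returns $b_j$ and the nonzero entries of $A_j$. Quantum algorithms may query in superposition.

Time counts queries, elementary gates, arithmetic operations and accesses to a classical memory that can be read in superposition (QRAM). The query bounds do not depend on QRAM. All algorithms must succeed with probability at least $2/3$.

\subsection{Our contribution}

Let $g=g^\Delta$, let $f\in\R[x]_{2k}$ have coefficients in $[-1,1]$, and consider the task of approximating $\hat\lambda_k$ within $\eps$. Our main result has three parts.
\begin{itemize}
\item \textbf{Quantum algorithm} (Corollary~\ref{cor:simplex}). The task can be solved with $\Ot(n^{3k/2}\eps^{-4})$ queries, in time $\Ot(n^{3k/2}\eps^{-8}+n^k\eps^{-9.5})$.
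\item \textbf{Quantum lower bound} (Theorem~\ref{thm:lower}). For each $\delta>0$ there is a constant $\eps>0$ at which $\Omega(n^{3k/2-\delta})$ queries are needed. The hard instances satisfy $\hat\lambda_k=f^\star$, so the bound also holds for every stronger relaxation.
\item \textbf{Classical complexity} (the same two statements). At every sufficiently small constant $\eps$, the randomized time and query complexities are $\widetilde\Theta(n^{2k})$.
\end{itemize}
The algorithm covers both regimes of \cite{fm}, with a strict feasibility condition in place of their trace normalization (Theorem~\ref{thm:upper}). Under the hyperclique hypothesis, a speed-up persists for $k\ge3$ when $f$ is a cubic and the whole input is read (Proposition~\ref{prop:cubic}). For the first-order relaxation of nonconvex portfolio optimization, the optimal quantum exponent is $3/2$ (Corollary~\ref{cor:portfolio}).

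\subsection{Comparison with other methods}

Bounded coefficients do not give a bounded trace. Take $k=1$, $n$ even, $g=g^\Delta$ and $f=\frac12\sum_j(x_{2j-1}-x_{2j})^2$, so that $\hat\lambda_1=0$. In any representation of $f+\eps$ in $\hat Q_1(g)$, the constant term forces the multiplier of $\frac12(1-t^2)$ to be at most $2\eps$. The coefficient of $x_{2j-1}x_{2j}$ then forces $(G_0)_{2j-1,2j}\le\eps-\frac12$. Hence $\tr G_0\ge(\frac12-\eps)n$.

In general, Lemma~\ref{lem:gram} gives $R=O(n^k)$. Table~\ref{tab:comparison} shows what the existing bounds yield with this trace.

\begin{table}[ht]
\caption{Exponent of $n$ in the time needed to approximate $\hat\lambda_k$ over $\Delta$ at fixed accuracy, for coefficients in $[-1,1]$. Interior-point methods depend much more mildly on $\eps$ than the others.}
\label{tab:comparison}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Method&Classical&Quantum\\\hline
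Interior-point methods&$2\omega k\approx4.74k$ \cite{hjstz}&at least $3.5k$ \cite{antz}\\
Trace-based solvers with $R\asymp n^k$&$4.5k$ \cite{bdgv}&$5.5k$ \cite{vag,fm}, by \eqref{eq:vag}\\
This paper (both optimal)&$2k$&$1.5k$\\\hline
\end{tabular}
\end{center}
\end{table}

Brand\~ao, Dalzell, Gily\'en and Vasconcelos \cite{bdgv} recently gave a classical solver with cost $\Ot(M+N)$ for sparse SDPs whose primal and dual solutions are bounded. This rules out a generic super-quadratic speed-up in that regime. The relaxations considered here lie outside it. In particular, our lower bound exceeds the search bound $\Omega(\sqrt M+\sqrt N)=\Omega(n^k)$, which is tight there.

Our solver combines known ideas. Klein and Lu \cite{kl} solved the vector colouring SDP by reweighting constraints and calling a Max-Cut SDP solver. Working with samples of reweighted constraints goes back to Clarkson \cite{cla}. Quantum sampling gives costs of the form $\sqrt{MN}$ in graph sparsification \cite{adw}, and is used for linear programs with many constraints in \cite{ag}. Bounding Gram matrices by evaluating a certificate on feasible points is the method of \cite{rw,gps,fm}. We use it on one low-dimensional slice at a time, which removes the dependence on $n$.

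Our lower bound uses the hardness amplification of Bun and Thaler \cite{bt}. Nearly linear approximate degree was known for constant-width DNFs of polynomial size \cite{she}, and for constant-depth circuits of linear size with unbounded fan-in \cite{bkt}. We need constant-size certificates and nearly linear size \emph{at the same time}, and the decoder of Lemma~\ref{lem:encoding} provides this. The outcome is a lower bound with exponent $3/2-\delta$ for detecting a fixed coloured tree. Exponents below $3/2$ are achievable for related problems \cite{ck,cgp}. Gilani and Zhou \cite{gz} proved superlinear lower bounds for other patterns, including cliques and large complete bipartite graphs. We need a tree because the relaxation must certify the absence of the pattern.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and definitions}

We write $[n]=\{1,\dots,n\}$, and $e_j$ is the $j$th standard basis vector. Implied constants may depend on $k$, and in the lower bounds on the other fixed parameters. The notation $\Ot$ hides logarithmic factors in the dimensions and the inverse accuracy, and $0<\eps<1$. ``With high probability'' means that the failure probability can be made inverse polynomial at logarithmic cost. The bounded-error quantum query complexity of a Boolean function $F$ is $\mathsf Q(F)$.

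\subsection{Known tools}

\begin{lemma}[Hamoudi {\cite[Theorem 1]{ham}}; D\"urr and H{\o}yer \cite{dh}]\label{lem:sampling}
Given query access to a nonzero $w\in\R^M_+$ and $K\le M$, a quantum algorithm draws $K$ independent samples from $w/\|w\|_{\ell_1}$, with high probability, using $\Ot(\sqrt{KM})$ queries. The smallest of $M$ numbers can be found with high probability using $\Ot(\sqrt M)$ queries.
\end{lemma}

The sampler stores the positions of the $K$ largest weights and their partial sums. With these in QRAM, its additional time is also $\Ot(\sqrt{KM})$.

\begin{lemma}[Beals et al.\ \cite{bbcmw}; composition theorem \cite{hls,rei}]\label{lem:query}
The acceptance probability of a quantum algorithm making $T$ queries to a bit string is a polynomial of degree at most $2T$ in the bits. If each input of a Boolean function $F$ is replaced by the OR of $L$ fresh bits, the resulting function has quantum query complexity $\Theta(\mathsf Q(F)\sqrt L)$.
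\end{lemma}

\begin{lemma}\label{lem:maxcut}
Let $C\in\mathbb S^N$ have $z$ nonzero entries, let $\|C\|_{1,1}\le1$, and let $0<\eta\le\frac12$. In time $\Ot((z+N)\eta^{-3.5})$, a classical algorithm finds with high probability a matrix $U\in\R^{N\times\rho}$, where $\rho=O(\eta^{-2}\log 2N)$, such that
\[
UU^\top\in\mathcal E_N,\qquad \tr(CUU^\top)\ge\max_{X\in\mathcal E_N}\tr(CX)-\eta.
\]
\end{lemma}
\begin{proof}
Discard the zero rows of $C$. In the stated time, the algorithm of Lee and Padmanabhan \cite[Theorem 1.1]{lp} finds a diagonal matrix $D$ and a symmetric matrix $Y$ with $O(z)$ nonzero entries such that $De^YD$ lies in $\mathcal E_N$ and is $\eta\|C\|_{1,1}$-optimal. Its iterates satisfy $\|Y\|=\Ot(1/\eta)$ \cite[Section 3.1]{lp}.

The rows of $De^{Y/2}$ have norm at most one. By the Johnson--Lindenstrauss lemma, a random projection to dimension $\rho$ preserves all their inner products within $\eta$, with constant probability. Since $\|D\|\le e^{\|Y\|/2}$, a Taylor polynomial of degree $\Ot(1/\eta)$ gives each projected row within $\eta$. Shrinking the rows to norm at most one changes the inner products by $O(\eta)$. Repeat, keep the best result, and decrease $\eta$ by a constant factor.
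\end{proof}

\subsection{Sampled multiplicative weights for programs with bounded diagonal}

The following algorithm solves \eqref{eq:sdp}. Only the sampling and the final minimization are quantum.

\begin{algorithm}\label{alg:sdp}
Sampled multiplicative weights
\begin{itemize}
\item Input: $\eps$, and query access to $(A_j,b_j)_{j\in[M]}$.
\item Output: $\phi^{(\eps)}\in\R$, and $\bar X\in\mathcal E_N$ in factored form.
\end{itemize}
\begin{enumerate}
\item Set $\eta=\eps/5$ and take $\rho$ from Lemma~\ref{lem:maxcut}. Set
\[
T=\lceil\eta^{-2}\ln(2M)\rceil,\qquad K=\big\lceil2\eta^{-2}\big(N\rho\ln(12/\eta)+\ln(100T)\big)\big\rceil.
\]
\item For $\tau=1,\dots,T$:
\begin{enumerate}
\item Draw $j_1,\dots,j_K$ independently from the distribution $p^{\tau}$ on $[M]$ proportional to
$w^{\tau}_j=\exp\big(-\eta\sum_{\tau'<\tau}\phi_j(U_{\tau'}U_{\tau'}^\top)\big)$.
\item Apply Lemma~\ref{lem:maxcut} to $C=-\frac1K\sum_lA_{j_l}$, and store the result $U_\tau$.
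\end{enumerate}
\item Return $\bar X=\frac1T\sum_\tau U_\tau U_\tau^\top$ and $\phi^{(\eps)}=\min_j\phi_j(\bar X)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Accuracy]\label{lem:accuracy}
With probability at least $0.9$, we have $0\le\phi^\star-\phi^{(\eps)}\le\eps$.
\end{lemma}
\begin{proof}
The first inequality holds because $\bar X\in\mathcal E_N$. For the second, fix a round $\tau$ and condition on the earlier rounds. For $U\in\R^{N\times\rho}$ with rows of norm at most one, put
\[
\mu(U)=\sum_jp^{\tau}_j\phi_j(UU^\top),\qquad \hat\mu(U)=\frac1K\sum_l\phi_{j_l}(UU^\top).
\]
The unit ball of $\R^\rho$ has an $(\eta/4)$-net with at most $(12/\eta)^\rho$ points. Rounding the rows of $U$ to the net changes each entry of $UU^\top$, and hence each $\phi_j$, by at most $\eta/2$. For a fixed $U$, Hoeffding's inequality gives $\Pr[\hat\mu(U)>\mu(U)+\eta]\le e^{-K\eta^2/2}$. A union bound over the rounded matrices shows that, except with probability $1/(100T)$,
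\[
\hat\mu(U)\le\mu(U)+2\eta\quad\text{for all }U.
\]
An optimal $X$ satisfies $\phi_j(X)\ge\phi^\star$ for every $j$. Hence Lemma~\ref{lem:maxcut} gives $\hat\mu(U_\tau)\ge\phi^\star-\eta$, and so $\mu(U_\tau)\ge\phi^\star-3\eta$.

Suppose this holds in every round, and let $Z_\tau=\sum_jw_j^{\tau}$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
\[
Z_{\tau+1}/Z_\tau\le1-\eta\mu(U_\tau)+\eta^2\le e^{-\eta(\phi^\star-4\eta)}.
\]
Thus $e^{-\eta T\phi_j(\bar X)}\le Z_{T+1}\le Me^{-\eta T(\phi^\star-4\eta)}$ for every $j$. By the choice of $T$, this gives $\phi_j(\bar X)\ge\phi^\star-5\eta$.
\end{proof}

\begin{lemma}[Complexity]\label{lem:complexity}
Suppose each $A_j$ has at most $s$ nonzero entries. On a quantum computer, Algorithm~\ref{alg:sdp} makes $\Ot(\sqrt{MN}\eps^{-4})$ queries and takes time
\[
\Ot\big(s\sqrt{MN}\,\eps^{-8}+sN\eps^{-9.5}\big).
\]
On a classical computer it takes time $\Ot(sM\eps^{-4}+sN\eps^{-9.5})$.
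\end{lemma}
\begin{proof}
We have $T,\rho=\Ot(\eps^{-2})$ and $K=\Ot(N\eps^{-4})$. Evaluating one weight takes $O(1)$ queries and $O(sT\rho)$ operations. By Lemma~\ref{lem:sampling}, a round needs $\Ot(\sqrt{KM})$ evaluations; if $K>M$, simply evaluate all weights. Step 2(b) costs $\Ot(sK\eps^{-3.5})$ per round. Step 3 needs $\Ot(\sqrt M)$ evaluations. Classically, all weights are updated in time $O(sM\rho)$ per round.
\end{proof}

\section{Quantum complexity of sum-of-squares relaxations}\label{sec:main}

\subsection{Polynomial optimization without a trace bound}

We treat two cases together, and write $\lambda^\star$ for the value to be computed.
\begin{itemize}
\item \textbf{Case 1.} We have $\lambda_k=f(x^\star)$ for some $x^\star\in S(g)$ with $\|x^\star\|_{\ell_1}\le1$. Set $\lambda^\star=\lambda_k$.
\item \textbf{Case 2.} The list $g$ contains $g^\Delta$. Set $\lambda^\star=\hat\lambda_k$.
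\end{itemize}

\begin{assumption}\label{ass:coeff}
All coefficients of $f,g_1,\dots,g_m$ lie in $[-1,1]$. Each monomial occurs in at most $s$ of $g_0,\dots,g_m$.
\end{assumption}

\begin{assumption}\label{ass:margin}
A number $\theta\in(0,1]$ with the following property is known. For each $i\in\{0,\dots,m\}$ there is a point $a$ with $\|a\|_{\ell_1}\le1$ such that $a+\theta\Delta\subset S(g)$ and $g_i\ge\theta$ on $a+\theta\Delta$.
\end{assumption}

\begin{remark}\label{rem:margin}
Without constraints, $s=\theta=1$. For $g=g^\Delta$ we have $s=3$ and $\theta=\frac13$: use $a=e_j/3$ for the constraint $x_j$, and $a=0$ otherwise.

Now add $l$ constraints with coefficients in $[-1,1]$, all of which are at least $c\in(0,1]$ at some $\bar a\in\Delta$. Then $s\le l+3$, and we may take $\theta=\Omega(c)$. Indeed, let $a=(1-4\theta)\bar a+\theta e_j$. Points of $a+\theta\Delta$ have $x_j\ge\theta$ and $t\le1-2\theta$, and lie within $\ell_1$-distance $6\theta$ of $\bar a$. The new constraints are $k(2k+1)$-Lipschitz on $\Delta$ for this distance.
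\end{remark}

The next lemma replaces the trace bound.

\begin{lemma}\label{lem:gram}
Let Assumptions~\ref{ass:coeff} and~\ref{ass:margin} hold. Suppose that
\[
f-\lambda=p+\sum_{i=0}^mg_i\,v_{k-d_i}^\top G_iv_{k-d_i},
\]
where $G_i\succeq0$, $p\ge0$ on $S(g)$, and $\lambda\ge-2k-2$. Then every diagonal entry of every $G_i$ is at most $\Gamma=c_k\theta^{-2k-1}$, where $c_k\ge1$ depends only on $k$.
\end{lemma}
\begin{proof}
Fix $i$ and its point $a$. Consider the vector-valued polynomial $q=G_i^{1/2}v_{k-d_i}=\sum_\alpha q_\alpha x^\alpha$, for which $(G_i)_{\alpha\alpha}=\|q_\alpha\|^2$. On $a+\theta\Delta$ we have $\|x\|_{\ell_1}\le2$, so $|f|\le2^{2k+1}$. All terms on the right of the identity are nonnegative there, and $g_i\ge\theta$. Therefore $\|q\|=O(\theta^{-1/2})$ on $a+\theta\Delta$.

Fix $\alpha$, with support $\{j_1,\dots,j_h\}$, so that $h\le k$. Split $a=a^+-a^-$ into its positive and negative parts, which both lie in $\Delta$. Define
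\[
P(z,u,u')=q\Big(a+\theta\Big(\sum_{l=1}^hz_le_{j_l}+ua^++u'a^-\Big)\Big).
\]
This polynomial has degree at most $k$, and $\|P\|=O(\theta^{-1/2})$ on the unit simplex of $\R^{h+2}$. All norms on polynomials of degree at most $k$ in at most $k+2$ variables are equivalent. Applying this to $w^\top P$ for unit vectors $w$ shows that every coefficient of $P$ has norm $O(\theta^{-1/2})$. Finally,
\[
q\Big(\sum_lz_le_{j_l}\Big)=P(z/\theta,-1/\theta,1/\theta),
\]
and $q_\alpha$ is a coefficient of the left side. Hence $\|q_\alpha\|=O(\theta^{-k-1/2})$.
\end{proof}

Let $M,N$ be as in \eqref{eq:sizes}. For $X\in\mathcal E_N$ with diagonal blocks $X_0,\dots,X_m$, define the residual
\[
r=f-\Gamma\sum_{i=0}^mg_i\,v_{k-d_i}^\top X_iv_{k-d_i}.
\]
Let $\chi=\max_{\gamma\ne0}|r_\gamma|$ in Case 1, and $\chi=\max\{0,\max_{\gamma\ne0}(-r_\gamma)\}$ in Case 2. Set
\[
\Phi(X)=r_0-2k\chi.
\]
The factor $2k$ corresponds to the $\ell_1$-bound on the moments in \cite{fm}.

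\begin{lemma}\label{lem:reduction}
Under Assumptions~\ref{ass:coeff} and~\ref{ass:margin}, $\max_{X\in\mathcal E_N}\Phi(X)=\lambda^\star$ in both cases.
\end{lemma}
\begin{proof}
We first show $\Phi(X)\le\lambda^\star$. In Case 1, $\sum_{|\gamma|=j}|(x^\star)^\gamma|\le\|x^\star\|_{\ell_1}^j\le1$ for each $j$. Hence $\lambda^\star=f(x^\star)\ge r(x^\star)\ge r_0-2k\chi$.

In Case 2, the identities $1-t^{2j}=(1-t^2)\sum_{i<j}t^{2i}$ and $1-t^{2j+1}=(1-t^{2j})+t^{2j}(1-t)$ give
\begin{equation}\label{eq:powers}
1-t^j\in Q_k(g^\Delta),\qquad j=1,\dots,2k.
\end{equation}
Moreover,
\begin{equation}\label{eq:certificate}
r-\Phi(X)=\Big(r-r_0+\chi\sum_{j=1}^{2k}t^j\Big)+\chi\sum_{j=1}^{2k}(1-t^j).
\end{equation}
Each monomial of degree $j$ has coefficient at least one in $t^j$, so the first bracket has nonnegative coefficients. Thus $f-\Phi(X)\in\hat Q_k(g)$.

In particular, $\lambda^\star\ge\Phi(0)\ge-2k-1$ in both cases. Also $\lambda^\star<\infty$, as $S(g)\neq\emptyset$. Let $\lambda^\star-1<\lambda<\lambda^\star$, and take Gram matrices of a certificate for $\lambda$. By Lemma~\ref{lem:gram}, $X=\Gamma^{-1}\diag(G_0,\dots,G_m)$ lies in $\mathcal E_N$. Its residual is $\lambda+p$, where $p=0$ in Case 1 and $0\le_cp$ in Case 2. Hence $\chi=0$ and $\Phi(X)\ge\lambda$.
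\end{proof}

There are at most $3^{2k}$ ways to write $\gamma=\zeta+\alpha+\beta$, so
\[
r_\gamma=f_\gamma-\Gamma\sum_{\zeta+\alpha+\beta=\gamma}\ \sum_{i:\,|\alpha|,|\beta|\le k-d_i}g_{i,\zeta}(X_i)_{\alpha\beta}
\]
has at most $9^ks$ terms involving $X$. The function $\Phi$ is a minimum of at most $2M$ affine functions of the form $r_0$ or $r_0\pm2kr_\gamma$. Each is determined by $O(1)$ queries. After division by $C_0=(2k+1)(1+9^ks\Gamma)$, they satisfy the normalization in \eqref{eq:sdp}.

\begin{algorithm}\label{alg:pop}
Polynomial optimization with bounded coefficients
\begin{itemize}
\item Input: $\eps,\theta,s$, the numbers $d_i$, and query access to $f$ and $g$.
\item Output: $\lambda^{(\eps)}\in\R$, and Gram matrices in factored form.
\end{itemize}
\begin{enumerate}
\item Run Algorithm~\ref{alg:sdp} on $\Phi/C_0$ with accuracy $\eps/C_0$.
\item Return $\lambda^{(\eps)}=\Phi(\bar X)$ and the diagonal blocks of $\Gamma\bar X$.
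\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:coeff} and~\ref{ass:margin} hold, in Case 1 or Case 2. With probability at least $2/3$, Algorithm~\ref{alg:pop} returns a value with
\[
0\le\lambda^\star-\lambda^{(\eps)}\le\eps.
\]
Put $\bar\eps=\eps\theta^{2k+1}/s$. The quantum version makes $\Ot(\sqrt{MN}\bar\eps^{-4})$ queries and takes time $\Ot(s\sqrt{MN}\bar\eps^{-8}+sN\bar\eps^{-9.5})$. The classical version takes time $\Ot(sM\bar\eps^{-4}+sN\bar\eps^{-9.5})$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:accuracy}, \ref{lem:complexity} and~\ref{lem:reduction}, using $\eps/C_0=\Theta(\bar\eps)$.
\end{proof}

By Remark~\ref{rem:margin}, the simplex itself needs no assumption beyond bounded coefficients.

\begin{corollary}\label{cor:simplex}
Let $g=g^\Delta$, and let $f\in\R[x]_{2k}$ have coefficients in $[-1,1]$. A quantum algorithm approximates $\hat\lambda_k$ within $\eps$ with $\Ot(n^{3k/2}\eps^{-4})$ queries, in time $\Ot(n^{3k/2}\eps^{-8}+n^k\eps^{-9.5})$. A classical algorithm does so in time $\Ot(n^{2k}\eps^{-4}+n^k\eps^{-9.5})$. Both return Gram matrices of rank $\Ot(\eps^{-4})$, which certify the returned value through \eqref{eq:certificate}.
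\end{corollary}

\subsection{A hard problem on trees}

We now turn to the lower bound. It is a reduction from the following problem.

\begin{definition}
Let $\mathcal T$ be a tree with vertex set $V$ and root $o$, and write $\bar u$ for the parent of $u\ne o$. An input of $\Tree_{\mathcal T,L}$ consists of a matrix $E_u\in\{0,1\}^{L\times L}$ for each $u\ne o$. The answer is $1$ if there is a labelling $\varphi:V\to[L]$ with $E_u(\varphi(\bar u),\varphi(u))=1$ for all $u\neq o$.

A label $a$ is \emph{live} at $v$ if the subtree rooted at $v$ has such a labelling with $\varphi(v)=a$, and \emph{dead} otherwise.
\end{definition}

Thus $a$ is live at $v$ if and only if every child $u$ of $v$ has a live label $a'$ with $E_u(a,a')=1$.

Call a family of circuits \emph{shallow} if it uses only AND and OR gates, and its depth and AND fan-in are bounded by constants. The OR fan-in is arbitrary, and inputs count as gates. The next lemma lengthens a string by a factor $B^5$, while making it harder to read by a factor $B^\kappa$.

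\begin{lemma}[Encoding]\label{lem:encoding}
Fix integers $\kappa\ge1$ and $d\ge5\kappa$. For every sufficiently large prime $B$ there are a random map $\Enc:\{0,1\}^{B^d}\to\{0,1\}^{B^{d+5}}$ and a shallow circuit $\Dec$ with $O(B^{d+6})$ gates such that:
\begin{enumerate}
\item[(i)] For every $z$, $\Pr[\Dec(\Enc(z))\ne z]=O(1/B)$.
\item[(ii)] Let $P$ be a polynomial of degree at most $D\le B^{d-5\kappa}$, with $|P|\le1$ on Boolean inputs. Then there is a polynomial $P'$ of degree at most $D/B^\kappa$ such that, for every Boolean $z$,
\[
|P'(z)|\le1\quad\text{and}\quad|P'(z)-\E P(\Enc(z))|=O(1/B).
\]
\end{enumerate}
\end{lemma}

We prove Lemma~\ref{lem:encoding} in Appendix~\ref{app:encoding}.

\begin{theorem}\label{thm:tree}
For every $\delta>0$ there is a tree $\mathcal T$ with $\mathsf Q(\Tree_{\mathcal T,L})=\Omega(L^{3/2-\delta})$.
\end{theorem}
\begin{proof}
\emph{Step 1: a hard circuit.} Fix $\kappa\ge6$ with $\kappa^2-5\kappa\ge(1-\delta)(\kappa^2+5\kappa+1)$. Compose independent encodings from Lemma~\ref{lem:encoding} with $d=\kappa^2+5i$, for $i=0,\dots,\kappa-1$. Call the result $\Enc^*$. Compose the decoders in the reverse order, and let $\mathcal C$ be the first output bit. This is a shallow circuit with $O(B^{\kappa^2+5\kappa+1})$ gates, and we may assume that its AND gates have fan-in two.

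Put $D=B^{\kappa^2-5\kappa}$, and suppose $\mathsf Q(\mathcal C)\le D/2$. By Lemma~\ref{lem:query}, the acceptance probability is a polynomial $P$ of degree at most $D$. Apply (ii) $\kappa$ times. It shows that $z\mapsto\E P(\Enc^*(z))$ is within $O(1/B)$ of a polynomial of degree at most $D/B^{\kappa^2}<1$, that is, of a constant. By (i), this expectation is at most $\frac13+O(1/B)$ when $z_1=0$, and at least $\frac23-O(1/B)$ when $z_1=1$. This is a contradiction for large $B$.

Given a large $L$, Bertrand's postulate provides a prime $B=\Theta(L^{1/(\kappa^2+5\kappa+1)})$ for which $\mathcal C$ has at most $L$ gates. Add unused inputs so that the set of gates is $[L]$. Then $\mathsf Q(\mathcal C)=\Omega(L^{1-\delta})$, and the depth of $\mathcal C$ is at most a constant $H=H(\delta)$.

\emph{Step 2: hiding the inputs.} Replace each input gate $a$ by $\bigvee_{a'\in[L]}b(a,a')$, where the $b(a,a')$ are fresh bits. By Lemma~\ref{lem:query}, evaluating $\mathcal C$ now takes $\Omega(L^{3/2-\delta})$ queries to $b$. Regard $b$ as an $L\times L$ matrix whose other rows are zero.

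\emph{Step 3: the tree.} Define $F_1,F_2\in\{0,1\}^{L\times L}$ row by row. If $a$ is an AND gate, row $a$ of $F_i$ marks its $i$th input. If $a$ is an OR gate, both rows mark all its inputs. If $a$ is an input gate, both rows mark $a$ itself.

Take the complete binary tree of height $H$, and give left children the matrix $F_1$ and right children the matrix $F_2$. Below each leaf attach one more vertex, with matrix $b$. By induction on $h$, a gate of depth at most $h$ is live at a vertex of height $h$ in the binary tree if and only if it evaluates to $1$.

Finally add a new root above the old one, with a matrix whose only nonzero column is the all-ones column of the output gate. The answer of this instance is the output of $\mathcal C$. The tree depends only on $\delta$, and every matrix entry is a constant or a bit of $b$.
\end{proof}

\subsection{Lower bounds over the simplex}

We encode the tree problem in a form of degree $2k$, in the spirit of Motzkin and Straus \cite{ms}. Assume $|V|\ge2$. Put $J=k|V|$, $n_0=\lfloor n/J\rfloor$ and $L=n_0^k$, and identify $[L]$ with $[n_0]^k$. Name $Jn_0$ of the variables $x_{v,j,i}$, where $v\in V$, $j\in[k]$ and $i\in[n_0]$. Define the following forms of degree $k$:
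\[
\xi_{v,a}=\prod_{j=1}^kx_{v,j,a_j},\qquad T_v=\sum_{a\in[L]}\xi_{v,a},\qquad
\Theta=(t/J)^k,\qquad R_v=T_v-\Theta.
\]
Given an input $E$, let
\[
W_u=\sum_{a,a'}\big(1-E_u(a,a')\big)\,\xi_{\bar u,a}\,\xi_{u,a'},\qquad W=\sum_{u\ne o}W_u,
\]
and set
\begin{equation}\label{eq:hard}
f_E=W+\sum_{v\in V}R_v^2-\mu\Theta^2,\qquad \mu=\frac1{|V|J^{2k}}.
\end{equation}

\begin{lemma}\label{lem:embedding}
Take $f=f_E$ and $g=g^\Delta$. If $\Tree_{\mathcal T,L}(E)=1$, then $\hat\lambda_k=f^\star=-\mu J^{-2k}$. Otherwise $\hat\lambda_k=f^\star=0$.
\end{lemma}
\begin{proof}
By \eqref{eq:powers}, the polynomial
\[
f_E+\mu J^{-2k}=W+\sum_vR_v^2+\mu J^{-2k}(1-t^{2k})
\]
always lies in $\hat Q_k(g^\Delta)$. If $\varphi$ is a valid labelling, set the $J$ variables $x_{v,j,\varphi(v)_j}$ to $1/J$ and all others to zero. At this point $t=1$, $W=0$ and $R_v=0$ for all $v$. This proves the first claim.

Now suppose there is no valid labelling. Since $f_E(0)=0$, it suffices to show $f_E\in\hat Q_k(g^\Delta)$. Let $\beta_v$ be the sum of $\xi_{v,a}$ over the labels $a$ that are dead at $v$. Then $\beta_o=T_o$.

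Assign each dead label $a$ at $v$ to one child $u$ such that $E_u(a,a')=0$ for all labels $a'$ live at $u$. For $u\ne o$, let $\pi_u$ be the sum of $\xi_{\bar u,a}$ over the labels assigned to $u$. Then $\sum_{u\ne o}\pi_u=\sum_{v\in V}\beta_v$, so
\begin{equation}\label{eq:telescope}
\sum_{u\ne o}(\pi_u-\beta_u)=\beta_o=\Theta+R_o.
\end{equation}
By construction, $\pi_u(T_u-\beta_u)\le_cW_u$ and $\pi_u\beta_u\le_cT_{\bar u}\beta_u$. Hence
\[
\Theta(\pi_u-\beta_u)+R_u\pi_u-R_{\bar u}\beta_u=\pi_uT_u-T_{\bar u}\beta_u\le_cW_u.
\]
Put $\pi_o=\Theta$ and $h_v=\pi_v-\sum_{u:\bar u=v}\beta_u$. Summing over $u\ne o$ and using \eqref{eq:telescope} gives
\begin{equation}\label{eq:ineq1}
\Theta^2+\sum_vR_vh_v\le_cW.
\end{equation}
Both $\pi_v$ and $\sum_{u:\bar u=v}\beta_u$ lie between $0$ and $t^k$ coefficientwise. So each coefficient of $h_v$ is bounded in absolute value by the corresponding coefficient of $t^k$, and
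\begin{equation}\label{eq:ineq2}
\mu\sum_vh_v^2\le_c\mu|V|\,t^{2k}=\Theta^2.
\end{equation}
Expanding the squares verifies the identity
\[
f_E=\sum_v(R_v+\mu h_v)^2+(1-2\mu)W
+2\mu\Big(W-\Theta^2-\sum_vR_vh_v\Big)+\mu\Big(\Theta^2-\mu\sum_vh_v^2\Big).
\]
The last three terms have nonnegative coefficients, by $\mu\le\frac12$, \eqref{eq:ineq1} and \eqref{eq:ineq2}.
\end{proof}

We can now show that both exponents in Corollary~\ref{cor:simplex} are optimal.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$ and let $g=g^\Delta$. Consider the task of approximating $\hat\lambda_k$ within $\eps$, for forms $f$ of degree $2k$ with coefficients in $[-1,1]$ and with $\hat\lambda_k=f^\star$.
\begin{enumerate}
\item[(i)] For every $\delta>0$ there is $\eps=\eps(k,\delta)>0$ such that every quantum algorithm needs $\Omega(n^{3k/2-\delta})$ queries.
\item[(ii)] There is $\eps=\eps(k)>0$ such that every randomized algorithm needs $\Omega(n^{2k})$ queries.
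\end{enumerate}
\end{theorem}
\begin{proof}
The coefficients of $W$, $R_v^2$ and $\Theta^2$ are bounded in absolute value by those of $t^{2k}$, hence by $(2k)!$. So $f=f_E/C_1$, with $C_1=(|V|+2)(2k)!$, has coefficients in $[-1,1]$. The monomials $\xi_{\bar u,a}\xi_{u,a'}$ are distinct. Each coefficient of $f$ therefore depends on at most one entry of $E$, and a query to $f$ costs at most two queries to $E$.

By Lemma~\ref{lem:embedding}, the relaxation is exact, and an estimate with error $\eps=\mu J^{-2k}/(3C_1)$ decides $\Tree_{\mathcal T,L}$. Here $L=\Theta(n^k)$, and $\eps$ depends only on $k$ and $\mathcal T$. For (i), take the tree of Theorem~\ref{thm:tree} with $\delta/k$ in place of $\delta$. For (ii), take a single edge. The tree problem is then the OR of $L^2$ bits, which needs $\Omega(L^2)$ randomized queries.
\end{proof}

\begin{remark}
The case $k=1$ also shows that Algorithm~\ref{alg:sdp} has the optimal exponent when $M=\Theta(N^2)$. For no $\delta>0$ can the value of \eqref{eq:sdp} be estimated with $O(N^{3/2-\delta})$ queries at every constant accuracy, even if each $A_j$ has $O(1)$ nonzero entries.
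\end{remark}

\subsection{Application to explicit cubic objectives}

Often the order $k$ is large compared with the degree of $f$. Reading the input is then cheap, and query bounds say little. The \emph{hyperclique hypothesis} \cite{lvw} states that, for fixed $l\ge4$ and $\delta>0$, no randomized algorithm detects an $l$-clique in an $n$-vertex $3$-uniform hypergraph in time $O(n^{l-\delta})$.

\begin{proposition}\label{prop:cubic}
Let $k\ge3$ and $g=g^\Delta$, and assume the hyperclique hypothesis. There is $\eps=\eps(k)>0$ such that, for every $\delta>0$, no randomized algorithm approximates $\hat\lambda_k$ within $\eps$ in time $O(n^{2k-1-\delta})$ for all cubics $f$ with coefficients in $[-1,1]$.
\end{proposition}

We prove this in Appendix~\ref{app:cubic}. Corollary~\ref{cor:simplex} solves the same task in quantum time $\Ot(n^{3k/2})$, including the time to load all $O(n^3)$ coefficients into memory. For $k\ge3$ we have $3k/2<2k-1$.

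\subsection{Application to portfolio optimization}

Let $Q\in\mathbb S^n$ be an estimated covariance matrix, possibly indefinite. Let $w\in\R^n$ be the expected returns and $w_0$ a target return, with all data in $[-1,1]$. Consider
\begin{equation}\label{eq:portfolio}
\min\{x^\top Qx: x\in\Delta,\ w^\top x\ge w_0\}.
\end{equation}
The algorithm of \cite[Theorem 7]{fm} has error $\eps\|Q\|_{1,1}$ for this objective. That can be as large as $\eps n^2$, while the optimal value lies in $[-1,1]$.

\begin{corollary}\label{cor:portfolio}
Suppose $\max_jw_j\ge w_0+c$ for a constant $c\in(0,1]$. Then the value $\hat\lambda_1$ for \eqref{eq:portfolio} can be approximated within $\eps$ in quantum time $\Ot(n^{3/2}\eps^{-8}+n\eps^{-9.5})$. If $Q\succeq0$, this value is the optimum. If $Q$ may be indefinite, no smaller exponent than $3/2$ works for all constant $\eps$, and classical algorithms need $\Omega(n^2)$ queries at small constant $\eps$.
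\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} to $\frac12x^\top Qx$, using Remark~\ref{rem:margin} with $\bar a=e_j$ for the best asset $j$. Exactness for $Q\succeq0$ follows from \cite[Lemma 4]{fm}, which gives $\lambda_1=f^\star$ for convex quadratic programs with a minimizer. The lower bounds are Theorem~\ref{thm:lower} with $k=1$, $w=0$ and $w_0=-1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For polynomials with bounded coefficients on the simplex, quantum computers lower the exponent of the order-$k$ relaxation from $2k$ to $3k/2$, and no further. The speed-up requires no promise on the solution, and in the worst case it is less than quadratic.

The results have several limits. The time bound uses QRAM and high powers of $1/\eps$. In Theorem~\ref{thm:lower}(i), the accuracy depends on $\delta$, so the exponent at one fixed accuracy is not determined. That theorem concerns objectives of degree $2k$ over the simplex. It does not exclude larger speed-ups for convex objectives, for objectives of much lower degree, or in the unconstrained part of Case 1.

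Over the hypercube and the Euclidean sphere, the moments do not have bounded $\ell_1$-norm, and Lemma~\ref{lem:reduction} fails. We leave open whether the relaxations of order $k\ge2$ on these sets can be approximated in quantum time $n^{2k-\Omega(1)}$.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:encoding}}\label{app:encoding}

We start with a variant of \v{S}palek's dual polynomial for OR \cite{spa}. Using fourth powers as nodes keeps the mean bounded.

\begin{lemma}\label{lem:moments}
For every integer $q\ge2$ there are distributions $\nu_0,\nu_1$ on $\{0,\dots,q^5\}$ with equal moments up to order $q$ and mean at most $8$, such that $\nu_0(0)\ge1-8/q$ and $\nu_1(0)=0$.
\end{lemma}
\begin{proof}
Take the $q+2$ nodes $0$, $1$ and $qj^4$, $j\in[q]$. For a node $y$, put
\[
w(y)=\prod_{y'\ne0}(-y')\Big/\prod_{y'\ne y}(y-y'),
\]
where the products run over the nodes. Up to a common factor, these are the weights of a divided difference of order $q+1$. So $\sum_yw(y)p(y)=0$ whenever $\deg p\le q$.

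We have $w(0)=1$ and $w(1)<0$. For $y=qj^4$,
\[
|w(y)|=\frac1{y-1}\prod_{i\in[q]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}\prod_{i\in[q]\setminus\{j\}}\frac{i^2}{i^2+j^2}.
\]
The first product equals $2(q!)^2/((q-j)!(q+j)!)\le2$. The second is at most $2^{1-j}$, because each factor with $i<j$ is at most $\frac12$. Hence $y|w(y)|\le2^{3-j}$.

The positive and negative parts of $w$ have the same mass, which is at least one. Normalize them to obtain $\nu_0$ and $\nu_1$, respectively. Their moments agree up to order $q$, and $\nu_1(0)=0$. Since $\nu_0(1)=0$, the common mean is at most $\sum_j2^{3-j}\le8$. Every nonzero point in the support of $\nu_0$ is at least $q$, so Markov's inequality gives $\nu_0(0)\ge1-8/q$.
\end{proof}

\paragraph{The encoding.}
Put $q=B^\kappa$, $\Lambda=B^{d+2}$ and $\ell=d\binom{d+2}2+1$. In this appendix, a \emph{symbol} is a univariate polynomial $\psi$ over $\F_B$ of degree at most $d$. There are $B^{d+1}$ symbols. The \emph{signature} of a set $\mathcal X$ of symbols is the following string of $\ell^2B^2$ bits:
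\[
Y_{\mathcal X}(a,b;a',b')=\mathbf 1\big[\exists\psi\in\mathcal X:\psi(a)=b,\ \psi(a')=b'\big],\qquad a,a'\in[\ell],\quad b,b'\in\F_B.
\]
Index the bits of $z$ by $\F_B^d$, and write $z[\psi]$ for the bit with index $(\psi(1),\dots,\psi(d))$. The string $\Enc(z)$ is produced as follows.
\begin{enumerate}
\item Draw independent counts $c_\psi\sim\nu_{z[\psi]}$ for all symbols, and put $|c|=\sum_\psi c_\psi$.
\item If $|c|\le\Lambda$, form a uniformly shuffled list of length $\Lambda$ that has $c_\psi$ copies of each $\psi$ and is otherwise blank. If $|c|>\Lambda$, take the blank list.
\item For each position, output the signature of its content, which is a singleton or the empty set. Pad these $\ell^2B^{d+4}$ bits with zeros to length $B^{d+5}$.
\end{enumerate}
Since $e^u\le1+2u$ on $[0,1]$, we have $\E e^{c_\psi/q^5}\le e^{16/q^5}$. For $B\ge32$, Markov's inequality gives
\begin{equation}\label{eq:overflow}
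\Pr[|c|>\Lambda]\le\exp\big((16B^{d+1}-\Lambda)/q^5\big)\le\exp\big(-\tfrac12B^{d+2-5\kappa}\big).
\end{equation}

\paragraph{Proof of (ii).}
This part follows the scheme of \cite{bt}, with the symmetrization of \cite{amb}. We may assume that $D$ is an integer. Each output bit is a sum of indicators of events ``position $i$ holds $\psi$''. So $P(\Enc(z))$ is a linear combination of indicators of events that prescribe the symbols at $h\le D$ distinct positions. Suppose such an event prescribes $\psi$ exactly $h_\psi$ times. Given $c$ with $|c|\le\Lambda$, its probability is
\[
\prod_\psi(c_\psi)_{h_\psi}\Big/(\Lambda)_h,
\]
where $(\cdot)_h$ is the falling factorial. Hence there is a polynomial $p$ of degree at most $D$, independent of $z$, such that $p(c)$ is the average of $P$ over the shuffled lists with counts $c$, whenever $|c|\le\Lambda$. In particular, $|p(c)|\le1$ for all nonnegative integer vectors with $|c|\le\Lambda$.

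We next bound $p$ beyond this range. Newton's formula reads
\[
p(c)=\sum_{|\alpha|\le D}p^{[\alpha]}\prod_\psi\binom{c_\psi}{\alpha_\psi},
\]
where $p^{[\alpha]}$ is the forward difference of order $\alpha$ at the origin. As $D\le\Lambda$, we have $|p^{[\alpha]}|\le2^{|\alpha|}$. Since $|c|\le B^{d+1}q^5$ always holds, Vandermonde's identity gives
\[
|p(c)|\le\sum_{j\le D}2^j\binom{|c|}j\le(1+2|c|)^D\le\exp\big(O(B^{d-5\kappa}\log B)\big).
\]
Together with \eqref{eq:overflow}, this shows that $\E P(\Enc(z))$ and $\E p(c)$ differ by $O(1/B)$, uniformly in $z$.

For a monomial of $p$, independence gives $\E\prod_\psi c_\psi^{\alpha_\psi}=\prod_\psi\E c_\psi^{\alpha_\psi}$. Each factor is an affine function of the bit $z[\psi]$, and by Lemma~\ref{lem:moments} it is constant unless $\alpha_\psi>q$. So $\E p(c)$ is a polynomial in $z$ of degree at most $D/q$. Its absolute value is at most $1+O(1/B)$ on Boolean inputs. Dividing by this bound gives $P'$.

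\paragraph{Proof of (i).}
The decoder must find which symbols occur in the list. Comparing every symbol with every position would take $B^{2d+3}$ gates. Instead, we route the symbols one value at a time.

For $j=0,\dots,d+1$, cut the list into consecutive intervals $I$ of length $B^j$. For $y\in\F_B^j$, let $\mathcal X(I,y)$ be the set of symbols that occur in $I$ and satisfy $(\psi(1),\dots,\psi(j))=y$. For each $j$ there are $B^{d+2}$ such sets.

These sets are all small with probability $1-O(1/B)$. Indeed, given $c$, the probability that $h$ specified distinct symbols all occur in $I$ is at most the product of their counts times $(B^j/\Lambda)^h$. The expectation of this bound is at most $(8B^j/\Lambda)^h$. There are $B^{d+1-j}$ symbols with a given $y$, so
\[
\Pr[|\mathcal X(I,y)|\ge h]\le(8/B)^h.
\]
Take $h=d+3$ and a union bound. With \eqref{eq:overflow}, we see that except with probability $O(1/B)$ we have $|c|\le\Lambda$ and $|\mathcal X(I,y)|\le d+2$ for all $I,y$. Assume this from now on.

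We claim that if $|\mathcal X|\le d+2$, then for any $a_1,a_2,a_3\in[\ell]$ and $b_1,b_2,b_3\in\F_B$,
\begin{equation}\label{eq:triple}
\mathbf 1\big[\exists\psi\in\mathcal X:\psi(a_i)=b_i\text{ for }i=1,2,3\big]
=\bigwedge_{a\in[\ell]}\ \bigvee_{b\in\F_B}\ \bigwedge_{i=1}^3Y_{\mathcal X}(a,b;a_i,b_i).
\end{equation}
If the left side is $1$, choose $b=\psi(a)$ for each $a$. Conversely, two distinct symbols agree at no more than $d$ points. By the choice of $\ell$, there is thus a point $a\in[\ell]$ at which all members of $\mathcal X$ take different values. For this $a$, the three signature bits on the right have the same witness $\psi$. This proves the claim.

The signatures of the sets with $j=0$ are the input bits of the decoder. If $I$ has length $B^{j+1}$, then
\[
\mathcal X(I,(y,b'))=\bigcup_{I'}\{\psi\in\mathcal X(I',y):\psi(j+1)=b'\},
\]
where $I'$ runs over the $B$ subintervals of length $B^j$. Each signature bit of a set in this union is given by \eqref{eq:triple} with $(a_3,b_3)=(j+1,b')$; note that $j+1\le d+1\le\ell$. The signature of a union is the OR of the signatures. Passing from $j$ to $j+1$ therefore takes constant depth, constant AND fan-in, and $O(B^2)$ gates for each of $O(B^{d+4})$ signature bits. The total is $O(B^{d+6})$ gates.

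At $j=d+1$, the vector $y$ determines a single symbol $\psi$. The OR of all signature bits of $\mathcal X(I,y)$, over all $I$, is then $\mathbf 1[c_\psi>0]$. For each bit of $z$, fix $d+1$ of the $B$ symbols that carry its index, and output the AND of their indicators. A bit equal to $1$ is always recovered, because $\nu_1(0)=0$. For a bit equal to $0$, all $d+1$ counts are positive with probability at most $(8/B)^{d+1}$. A union bound over the $B^d$ bits completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:cubic}}\label{app:cubic}

Put $l=2k-1$. Given a $3$-uniform hypergraph, take variables $x_{j,a}$ for $j\in[l]$ and vertices $a$. Let $t_j=\sum_ax_{j,a}$ and $R_j=t_j-1/l$. For a triple $I=\{j<j'<j''\}\subset[l]$, let $W_I$ be the sum of $x_{j,a}x_{j',a'}x_{j'',a''}$ over all $(a,a',a'')$ such that $\{a,a',a''\}$ is not a hyperedge. The cubic
\[
f=\tfrac12\sum_IW_I+\tfrac12\sum_jR_j^2
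\]
has coefficients in $[-1,1]$, can be written down in time $O(n^3)$, and lies in $\hat Q_k(g^\Delta)$. An $l$-clique gives a zero of $f$ in $\Delta$, and then $\hat\lambda_k=0$. It remains to show that for clique-free hypergraphs, $\hat\lambda_k$ is at least a positive constant depending only on $k$.

The uniform measure on $\Delta$ is strictly feasible for the moment relaxation. By conic duality, $\hat\lambda_k$ is therefore the infimum of $\mathcal L(f)$ over linear functionals $\mathcal L$ with $\mathcal L(1)=1$ that are nonnegative on $\hat Q_k(g^\Delta)$. Suppose that $\mathcal L(f)\to0$ along some sequence of clique-free hypergraphs and such functionals. Then $\mathcal L(W_I)\to0$ and $\mathcal L(R_j^2)\to0$.

Call a polynomial \emph{bounded} if its coefficients are $O(1)$ along the sequence. Products of bounded polynomials, of total degree at most $2k$, are bounded. All moments of $\mathcal L$ are nonnegative, and $\mathcal L(t^j)\le1$ by \eqref{eq:powers}. Hence $\mathcal L(h)=O(1)$ for every bounded $h\in\R[x]_{2k}$.

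Let $P$ be a product of between $1$ and $k-1$ factors $R_j$. Then $\mathcal L(P^2)\to0$. This follows by induction on the number of factors, because for $\deg P\le k-2$ the Cauchy--Schwarz inequality gives
\[
\mathcal L\big((PR_j)^2\big)\le\mathcal L(P^2)^{1/2}\,\mathcal L\big((PR_j^2)^2\big)^{1/2}.
\]
By Cauchy--Schwarz again, $\mathcal L(Ph)\to0$ for every bounded $h$ of degree at most $k$.

Now expand $t_j=1/l+R_j$ in $\prod_jt_j$ and in $W_I\prod_{j\notin I}t_j$. Since $k\ge3$, every term containing some $R_j$ has the form $Ph$ just considered. Therefore
\[
\mathcal L\Big(\prod_jt_j\Big)\to l^{-l},\qquad
\mathcal L\Big(W_I\prod_{j\notin I}t_j\Big)=l^{3-l}\mathcal L(W_I)+o(1)\to0.
\]
But there is no $l$-clique, so $\prod_jt_j\le_c\sum_IW_I\prod_{j\notin I}t_j$. Applying $\mathcal L$ gives a contradiction. \qed

\end{document}
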